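# When Can Outage Periods Be Priced Away? A Critical Penalty and a Cubic Tail Law for Video Streaming over Fading Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming model of Singh and Kumar, a client pays for power, for low quality, for each outage slot, and for each outage period. We ask whether a large enough penalty per period makes optimal streaming interruption-free as the buffer grows. We consider clients for which smooth playback is feasible and no dearer than no service, while the marginal packet costs more than the outage it prevents. If the usable slots form a renewal process, there is a critical penalty. Above it the optimal interruption rate tends to zero, and below it the rate stays bounded away from zero. On a memoryless channel the critical penalty has a closed form. If the transmission cost is smooth with positive curvature, the critical penalty is finite when channel blockages have a tail lighter than $x^{-3}$, and infinite when the tail is heavier. We find the sharp constant for cubic tails. For the same costs on a Gilbert–Elliott channel with rare long blockages, the critical penalty jumps from a constant to the order of the blockage length, at a point given by the first zero of a Bessel function.

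## I. Introduction

Singh and Kumar [1], [2] measure the Quality of Experience (QoE) of a video client by its outage time, its packet qualities, and its number of outage periods. The last term carries a weight $\lambda_O$, whose purpose is to discourage interruptions. They show that a price on power decouples the clients, and that a threshold policy is optimal on a fixed channel. These results do not say whether the weight achieves its purpose.

The difficulty is that an outage can be profitable. Each outage slot postpones all later playback by one slot, which saves power. When power is expensive, an optimal client may therefore stall repeatedly although it has ample buffer space. We ask how large $\lambda_O$ must be to stop this, and whether any finite value is enough.

Under the standing assumptions of Section III, we prove the following.

- For renewal channels there is a critical penalty $\lambda_c$. It is explicit for memoryless channels (Theorem 1).
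- For smooth costs with positive curvature, a Hardy inequality for the blockage tail decides whether $\lambda_c$ is finite, except in one boundary case (Theorem 2). The dividing tail is cubic. Thus blockages of finite variance can defeat every penalty.
- For identical clients short of power, serving some smoothly and refusing the rest is optimal in the large-buffer limit exactly when $\lambda_O\ge\lambda_c$ (Theorem 3).
- On a finite-state Markov channel some finite penalty always suffices (Lemma 5). For smooth costs with positive curvature, and blockages of mean length $L$ occurring at rate $K/L^3$, we find $\lambda_c$ asymptotically (Theorem 4).

Interruption probabilities for a given arrival process are studied in [3], [4], and underflow is excluded by a constraint in [5]. The trade-off between power and buffering is studied in [6], and its Brownian version in [7]. The closest mathematical work is that of Ichihara [8], [9] and Chasseigne and Ichihara [10], who find phase transitions in ergodic control as the strength of a given decaying reward varies. Here the parameter is a charge at the boundary, and the decaying reward is generated by the jumps of the channel. The transition resembles the pinning of a polymer [11]. We use three classical tools: the logarithmic transformation [12], oscillation theory for second-order equations [13], and Lamperti's transience criterion [14]. We know of no earlier determination of the critical penalty, or of the cubic tail law.

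## II. System Description

A packet plays for $T$ slots, and the buffer holds $B$ slots of play time. As in [1], an outage occurs whenever the buffer is empty, and playback resumes with the next delivery.

Transmission is possible only in *usable* slots. Consecutive usable slots are separated by i.i.d. integer gaps $G\ge1$ of finite mean $m$, which are not known in advance. The channel is *blocked* in between. The case $G\equiv1$ contains the fixed channel of [1]. General Markov fading is treated in Section VII.

In a usable slot the client chooses a quality and a power, possibly at random and after observing an i.i.d. fading gain. The attainable triples of delivery probability, mean energy and mean quality penalty form a compact convex set containing the origin. Given an energy price $\lambda_E$, let $c(p)$ be the least mean cost of energy and quality with which a packet is delivered with probability $p\in[0,\bar p]$. The function $c$ is nonnegative, convex and continuous, with $c(0)=0$.

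Let $\xi_k$ indicate a delivery in the $k$-th usable slot, and let $p_k$ be its conditional probability. The buffer is described by

$$z_{k+1}=z_k^++T\xi_k-G_k,\qquad p_k=0\ \text{ if } z_k^++T>B. \tag{1}$$

If $z_k\ge0$, the client is playing and will hold $z_k$ slots of video after the current one. If $z_k<0$, it is in outage, and $z_k^-$ counts the outage slots since the previous usable slot. An outage period ends exactly when $z_k<0$ and $\xi_k=1$.

## III. Problem Formulation

All averages are taken per usable slot. Let $\alpha$ be the average outage time and $\nu$ the average number of outage periods. The QoE cost of a client is $\alpha+\lambda_O\nu$ plus its average quality penalty. The Primal MDP minimizes the total QoE cost of $N$ clients with independent channels, subject to an average energy budget. Pricing energy as in [1] leads to the single client cost

$$g=\overline{c(p_k)}+\alpha+\lambda_O\nu ,$$

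where the bar denotes a long-run average.

Smooth playback needs the delivery rate $\rho=m/T$. Our **standing assumptions** are

$$\rho<\bar p<1,\qquad c(\rho)\le m. \tag{2}$$

They say that smooth playback is feasible, that transmissions are unreliable, and that smooth playback costs no more than permanent outage.

After merging the outage states, (1) is a finite unichain MDP with compact action sets. It therefore has an optimal stationary policy [15, Ch. 8]. Let $g_B$ be the optimal cost, and let $\alpha_B,\nu_B$ belong to any optimal stationary policy. Since $g_B$ is nonincreasing in $B$, it has a limit $g_\infty$.

Let $D$ be the left derivative of $c$ at $\rho$, and put

$$\mu=D/T-1,\qquad R(p)=c(p)-c(\rho)-D(p-\rho)\ge0,\qquad F(x)=\mathbb E(G-x)^+ .$$

Averaging (1) gives $T(\overline{p_k}-\rho)=-\alpha$, and hence

$$g=c(\rho)+\overline{R(p_k)}-\mu\alpha+\lambda_O\nu. \tag{3}$$

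Thus $\mu$ is the net profit from an outage slot, and $R$ is the cost of steering the buffer. If $\mu\le0$, then $g\ge c(\rho)+\lambda_O\nu$, and we set $\lambda_c=0$. **From now on we assume $\mu>0$.** Section VI shows that this regime arises naturally when power is short.

## IV. Single Client Problem

**Lemma 1.** *Use $p=\rho+\epsilon\le\bar p$, with $\epsilon>0$, whenever the buffer has room. Then $\alpha,\nu\to0$ as $B\to\infty$. Consequently $g_\infty\le c(\rho)$.*

*Proof.* Let $\xi_k'$ be the i.i.d. outcomes that transmissions would have. The deficit $d_k=(B-2T-z_k^+)^+$ satisfies $d_{k+1}\le(d_k+G_k-T\xi'_k)^+$. The increments have negative mean, so the stationary deficit is tight, uniformly in $B$. Hence $z^+\to\infty$ in probability, and $\nu\le\alpha\le\mathbb EF(z^+)\to0$. The transmission cost is at most $c(\rho+\epsilon)$. Let $\epsilon\downarrow0$. ∎

We next isolate one stretch of playback. Remove the buffer limit, let $z_{k+1}=z_k+T\xi_k-G_k$, and let $\tau=\min\{k:z_k<0\}$. Define

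$$V(z_0)=\sup\ \mathbb E\Big[\mu z^-_{\tau\wedge t}-\sum_{k<\tau\wedge t}R(p_k)\Big], \tag{4}$$

where the supremum is over all finite horizons $t$ and all causal controls. We call the expectation in (4) the *gain*. Let $\Gamma$ be the same supremum with the random start $z_0=T-G$. The control $p\equiv\rho$ is free and gives $\tau<\infty$ almost surely, so $\Gamma\ge\mu$. Finally, set

$$\kappa=\inf_{0<p\le\bar p}\frac{m-c(\rho)+c(p)}{p},\qquad \lambda_c=D-\kappa+\Gamma-\mu m. \tag{5}$$

Taking $p=\rho$ shows that $\kappa\le T$, so $\lambda_c\in(0,\infty]$.

**Theorem 1.** *Assume (2) and $\mu>0$.*

1. *If $\lambda_O<\lambda_c$, then $g_\infty<c(\rho)$, $\liminf_B\alpha_B>0$ and $\liminf_B\nu_B>0$.*
2. *If $\lambda_O\ge\lambda_c$, then $g_\infty=c(\rho)$. If $\lambda_O>\lambda_c$, then $\nu_B\to0$, and also $\alpha_B\to0$ provided $c(\rho)<m$.*
3. *If $G\equiv1$, then*
$$\lambda_c=c'_-(1/T)-\inf_{0<p\le\bar p}\frac{1-c(1/T)+c(p)}{p}.$$

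*Proof.* Consider a stationary policy that uses probability $p_o$ during outage. If $p_o=0$, then $g=m\ge c(\rho)$ and $\nu=0$. Otherwise, deliveries to an empty buffer divide time into i.i.d. cycles.

The playing part of a cycle contributes a gain $\gamma\le\Gamma$, as is seen by letting $t\to\infty$ in (4). The outage part contains $1/p_o$ usable slots on average, and each failure adds $m$ outage slots on average. It therefore contributes

$$\frac{\mu m(1-p_o)-R(p_o)}{p_o}=D-\mu m-\frac{m-c(\rho)+c(p_o)}{p_o}.$$

By (3) and the renewal reward theorem,

$$c(\rho)-g=\nu\Big[\gamma+D-\mu m-\frac{m-c(\rho)+c(p_o)}{p_o}-\lambda_O\Big]. \tag{6}$$

Thus $g\ge c(\rho)+(\lambda_O-\lambda_c)\nu$. With Lemma 1, this proves the claims on $g_\infty$ and $\nu_B$ in part 2.

If also $c(\rho)<m$, then $p_o>0$ for large $B$. Since $\mathbb P(z<0)=\nu/p_o$, equation (6) gives

$$(m-c(\rho))\,\mathbb P(z<0)\le g_B-c(\rho)+(\Gamma+D)\nu_B\to0 .$$

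Also $z_{k+1}^-\le G_k$, so $\alpha_B\le M\,\mathbb P(z<0)+F(M)$ for every $M$. Hence $\alpha_B\to0$.

Now let $\lambda_O<\lambda_c$. Choose $p_o$, a horizon $t$, and a control in (4) whose gain makes the bracket in (6) positive. After time $t$, continue with $p=\rho-\epsilon$. From a level $z\le(t+1)T$, Wald's identity shows that the remaining time has mean $(z+\mathbb Ez_\tau^-)/(T\epsilon)$. Since $R(\rho-\epsilon)=o(\epsilon)$, the additional gain is at least $-o(1)$ as $\epsilon\downarrow0$. Fix $\epsilon$ so that the bracket stays positive.

Now impose a large buffer limit $B$. This can only lower the path and shorten $\tau$, and each sample path is unchanged once $B$ is large enough. Dominated convergence for the steering cost, and Fatou's lemma for the overshoot, show that the bracket is still positive for some finite $B$. Identity (6) also holds for the policy that repeats this cycle. Hence $g_\infty<c(\rho)$.

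It follows from (3) that $\liminf\alpha_B>0$. An overshoot caused by a gap $G$ is at most $M+(G-M)^+$, so (6) gives

$$c(\rho)-g_B\le(D+\mu M)\nu_B+\mu F(M).$$

Taking $M$ large yields $\liminf\nu_B>0$.

Finally, if $G\equiv1$, the overshoot equals one. Then $\Gamma=\mu$, which proves part 3. ∎

## V. Finiteness of the Critical Penalty for the Single Client Problem

By (5), outage periods can be priced away if $\Gamma<\infty$, and cannot if $\Gamma=\infty$. In this section we assume:

**(S)** $c$ is twice continuously differentiable near $\rho$, and $c''(\rho)>0$.

This requires a continuum of power levels or fading gains. Section VI gives an example, and finite menus are discussed at the end of Section VII.

Write $X=T\xi-G$ for a step and $v=\mathbb EX=T(p-\rho)$ for its drift. When $G$ has finite variance, put

$$a=\frac{c''(\rho)}{T^2},\qquad \sigma^2=T^2\rho(1-\rho)+\operatorname{Var}G,\qquad A=\frac{a\sigma^4}{2}.$$

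Then $R(p)=av^2/2+o(v^2)$ and $\mathbb EX^2=\sigma^2+O(|v|)$. By convexity, $R(p)$ is at least a positive multiple of $v^2$ for all $p$.

Let $\mathcal L_pW(z)=\mathbb EW(z+X)-W(z)-R(p)$. We record two consequences of (4).

- *Upper bounds.* If $W(z)\ge\mu z^-$ on $\mathbb Z$, and $\mathcal L_pW(z)\le0$ for all $p$ and all $z\ge0$, then $\Gamma\le\mathbb EW(T-G)$. This is the supermartingale inequality.
- *Lower bounds.* A step from $z\ge0$ gains $\mu\mathbb E(z+X)^--R(p)$, where $F(z+T)\le\mathbb E(z+X)^-\le F(z)$. Switching to $p=\rho$ at any stopping time incurs no further loss. Since $\mathbb P(G<T)>0$, this free control reaches arbitrarily high levels before $\tau$ with positive probability. So $\Gamma=\infty$ if $V(z)=\infty$ for all large $z$.

We first dispose of very heavy tails.

**Lemma 2.** *If $\mathbb EG^{7/3}=\infty$, then $\Gamma=\infty$.*

*Proof.* Suppose first that $\mathbb EG^2=\infty$, and use $p\equiv\rho$. By the duality lemma [16, XII.2], the mean number of visits to $z_0+I$ before the walk falls below $z_0$ equals the mean number of weak ascending ladder heights in $I$. The walk is unbounded above, and its upward steps are smaller than $T$. So this number is at least one for each $I=[jT,(j+1)T)$. Hence

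$$V(z_0)\ge\mu\sum_{j\ge0}F(z_0+(j+2)T)=\infty,$$

because $\int_0^\infty F=\mathbb EG^2/2$.

Suppose next that $\mathbb EG^2<\infty$. Then $F(x)\ge x^{-3/2}$ for arbitrarily large $x$. Otherwise $\mathbb P(G>2x)\le F(x)/x=O(x^{-5/2})$, and $\mathbb EG^{7/3}$ would be finite.

Use the drift $v_k=\epsilon(k+1)^{-0.45}$, with $\epsilon$ small. By Kolmogorov's strong law, $(z_k-z_0)/k^{0.55}$ converges almost surely to a positive constant. Thus, for each large $z_0$, there is $C$ such that $0\le z_k\le C(k+1)^{0.55}$ for all $k$ with probability at least $1/2$. The gain at horizon $t$ is therefore at least

$$\tfrac12\mu t\,F(Ct^{0.55}+T)-O(t^{0.1}).$$

Along a subsequence, the first term is at least a constant times $t^{0.175}$. Hence $V(z_0)=\infty$. ∎

The next lemma connects the control problem to a Riccati equation.

**Lemma 3.** *Let $\mathbb EG^{7/3}\le C$. Let $y,Q$ be locally Lipschitz on $[1,\infty)$, with $x|y|$, $x^2|y'|$, $x^2|Q|$ and $x^3|Q'|$ all at most $C$. Put $u(x)=a\sigma^2\int_1^{\max(x,1)}y$. Then, as $z\to\infty$:*

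1. *If $y'+y^2\le Q$ a.e. on $[z/2,2z]$, then $\sup_p\mathcal L_pu(z)\le AQ(z)+o(z^{-2})$.*
2. *If $y'+y^2\ge Q$ a.e. on $[z/2,2z]$, then the drift $v=\sigma^2y(z)$ gives $\mathcal L_pu(z)\ge AQ(z)-o(z^{-2})$.*

*For fixed $C$, the error terms are uniform in $y$, $Q$ and the law of $G$, provided $\rho$ stays in a compact interval on which (S) holds.*

*Proof.* We treat part 1. For $|X|\le z/2$,

$$u(z+X)-u(z)=u'(z)X+a\sigma^2X^2\int_0^1(1-s)\,y'(z+sX)\,ds .$$

Here $y'\le Q-y^2$, and $Q-y^2$ has Lipschitz constant $O(z^{-3})$ on $[z/2,2z]$. Therefore

$$u(z+X)-u(z)\le a\sigma^2\Big[y(z)X+\tfrac12(Q-y^2)(z)X^2\Big]+O\big(|X/z|^{7/3}\log z\big).$$

The same bound holds for $|X|>z/2$. Indeed, $X\le T$, so the left side is $O(\log z)$, while the bracket is $O(|X/z|^2)$. Taking expectations gives

$$\mathcal L_pu(z)\le a\sigma^2y(z)v-R(p)+A(Q-y^2)(z)+O(|v|z^{-2})+o(z^{-2}).$$

The right side is largest for some $v=O(1/z)$. In that range, the first two terms equal $a\sigma^2yv-av^2/2+o(z^{-2})$. This quadratic has maximum $Ay^2$, attained at $v=\sigma^2y$. Part 2 follows by reversing the inequalities and using that value of $v$. ∎

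We use two classical facts [13, Ch. XI]. The first is Hardy's inequality

$$\int\varphi^2x^{-2}\le4\int\varphi'^2,\qquad \varphi\in C_c^\infty(M,\infty),$$

whose constant is sharp for every $M\ge0$. The second is Jacobi's criterion. If $\int(\varphi'^2+Q\varphi^2)<0$ for some such $\varphi$, then some nonzero solution of $\psi''=Q\psi$ has two zeros in $(M,\infty)$. If the form is bounded below by a positive multiple of $\int\varphi'^2$, then none has.

The following policy lifts the buffer and then holds it in a region where waiting for a blockage is profitable.

**Lemma 4.** *Let $\mathbb EG^{7/3}\le C$ and $0<\delta<1$. Let $f\ge0$ be locally Lipschitz on $[1,\infty)$, with $x^2f\le C$ and $x^3|f'|\le C$. There is $n_0$, depending on $C$ and $\delta$ and uniform as in Lemma 3, with the following property.*

*Suppose $M\ge n_0$ and some $\varphi\in C_c^\infty(M,\infty)$ satisfies $\int f\varphi^2>(1+4\delta)\int\varphi'^2$. Then there is a drift with $|v(z)|\le2\sigma^2/z$ for $z\ge n_0$, and $v(z)=2\sigma^2/z$ on $[n_0,M]$, such that, for $n_0\le n\le z_0\le M$, the time $S=\min\{k:z_k<n\}$ is almost surely finite and*

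$$V(z_0)\ge\liminf_{t\to\infty}\mathbb E\sum_{k<S\wedge t}\Big[\mu z_{k+1}^--Af(z_k)+\frac{A\delta}{2z_k^2}\Big]. \tag{7}$$

*Proof.* Put $Q=\delta/x^2-f$. By Hardy's inequality, $\int(\varphi'^2+Q\varphi^2)<0$. So a solution of $\psi''=Q\psi$ has consecutive zeros $M<x_1<x_2$. Between them, $\psi'/\psi$ runs from $+\infty$ to $-\infty$.

Let $y=2/x$ for $x\le x_1$, and $y=-2/x$ for $x\ge x_2$. On $(x_1,x_2)$, let $y$ be $\psi'/\psi$ clipped to $[-2/x,2/x]$. Almost everywhere, either $y'+y^2=Q$, or $y=\pm2/x$ and $y'+y^2\ge2/x^2\ge Q$. The bounds required in Lemma 3 hold independently of $M$. With $v=\sigma^2y$, that lemma gives

$$\mathcal L_pu(z)\ge-Af(z)+\frac{A\delta}{2z^2},\qquad z\ge n_0. \tag{8}$$

The drift is negative above $x_2$. From any level below $x_2$, a run of failures takes the walk below $n$ with probability bounded away from zero. So $S<\infty$ almost surely.

Sum (8) up to time $S\wedge t$. The gain is at least the expectation in (7) minus $\mathbb Eu(z_{S\wedge t})-u(z_0)$. The function $u$ is bounded above, and $u(z_S)\le u(z_0)$ because $u$ is nondecreasing up to $M$. By Fatou's lemma, the subtracted term has nonpositive limit superior. ∎

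Define the Hardy constant at infinity of a function $f\ge0$ by

$$H(f)=\lim_{M\to\infty}\ \sup_{\varphi\in C_c^\infty(M,\infty)}\frac{\int f\varphi^2}{\int\varphi'^2}.$$

If $f$ is nonincreasing, then

$$\frac1{4\pi^2}\limsup_{x\to\infty}x^2f(x)\le H(f)\le4\limsup_{x\to\infty}x^2f(x). \tag{9}$$

The lower bound comes from half a sine wave on $[x/2,x]$, and the upper bound is Hardy's inequality. If $x^2f(x)$ converges, then $H(f)$ is four times its limit. Note also that $x^2F(x)$ is bounded exactly when $x^3\mathbb P(G>x)$ is.

**Theorem 2.** *Assume (2), $\mu>0$ and (S).*

1. *If $x^3\mathbb P(G>x)$ is unbounded, then $\lambda_c=\infty$.*
2. *If it is bounded, then $\lambda_c<\infty$ when $\mu H(F)<A$, and $\lambda_c=\infty$ when $\mu H(F)>A$.*

*In particular, $\lambda_c<\infty$ whenever $\mathbb EG^3<\infty$. If $\mathbb P(G>x)\sim Kx^{-3}$, then $\lambda_c$ is finite when $K$ is below*

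$$\frac{c''(\rho)\,\sigma^4}{4\mu T^2},$$

*and infinite when $K$ is above it.*

*Proof.* **Finiteness.** Let $x^3\mathbb P(G>x)$ be bounded, and let $\mu H(F)<A$. If $G$ is bounded, then $\Gamma\le\mu\max G$. So assume that $G$ is unbounded.

Choose $\delta>0$ with $\mu H(F)/A+4\delta<1$, and put $Q=-\mu F/A-\delta/x^2$. By the inequality of Hardy and the criterion of Jacobi, $\psi''=Q\psi$ has a solution that is positive on some half-line $[x_0,\infty)$, with $x_0\ge1$. This solution is concave, so $y=\psi'/\psi$ satisfies $0\le y\le1/(x-x_0)$. Redefine $y$ to be constant on $[1,2x_0]$. Since $|F'(x)|=\mathbb P(G>x)=O(x^{-3})$, Lemma 3 applies and gives

$$\mathcal L_pu(z)+\mu F(z)\le0\qquad\text{for all }p\text{ and all large }z .$$

Let $W(z)=u(z)+\mu z^-+b\,\mathbf 1(z\ge0)$, where $b>0$. For $z\ge0$,

$$\mathcal L_pW(z)\le\mathcal L_pu(z)+\mu F(z)-b\,\mathbb P(G>z+T).$$

A large $b$ makes this nonpositive at the finitely many remaining levels. Since $u\ge0$, we obtain $\Gamma\le\mathbb EW(T-G)<\infty$.

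**Divergence.** By Lemma 2, we may assume $\mathbb EG^{7/3}<\infty$. We need a function $f\le\mu F/A$ that obeys the bounds of Lemma 4 and has $H(f)>1$.

In part 2, take $f=\mu F/A$. In part 1, let $b=64\pi^2$, and choose levels $x_j$ with $x_{j+1}\ge2x_j$ and $x_j^2F(x_j)\ge2bA/\mu$. Take

$$f(x)=b\sum_jx_j^{-3}(x_j-x)^+ .$$

On $(x_{j-1},x_j]$ we have $f\le2bx_j^{-2}\le\mu F/A$ and $|f'|\le2bx_j^{-3}$. Also $f(x_j/2)\ge b/(2x_j^2)$, so (9) gives $H(f)\ge2$.

Choose $\delta\in(0,1)$ with $H(f)>1+4\delta$. Lemma 4 then applies for every large $M$. Moreover,

$$\mu\mathbb E(z+X)^-\ge Af(z+T)=Af(z)-O(z^{-3}).$$

So, for a large fixed $n$ and any $z_0\ge16n$,

$$V(z_0)\ge\frac{A\delta}{4}\sum_{k\ge0}\mathbb E\big[z_k^{-2};\,S>k\big]. \tag{10}$$

The $k$-th term does not depend on $M$ once $M\ge z_0+kT$. Hence (10) also holds for the chain with drift $2\sigma^2/z$ at every level $z\ge n$.

For this chain, take $\chi(x)=\max(x,1)^{-1/4}$. Expanding as in Lemma 3 gives

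$$\mathbb E\chi(z+X)-\chi(z)=\Big(-\frac12+\frac5{32}\Big)\sigma^2z^{-9/4}+O(z^{-7/3}),$$

which is negative for $z\ge n$ if $n$ is large. Optional stopping yields $\mathbb P(S<\infty)\le(n/z_0)^{1/4}\le1/2$.

Also $z_k^2$ has bounded drift, so $\mathbb E[z_k^2;S>k]\le z_0^2+C'k$ for a constant $C'$. By the Cauchy–Schwarz inequality, the $k$-th term of the sum in (10) is at least $1/(4(z_0^2+C'k))$. The sum diverges, so $\Gamma=\infty$.

For the last assertions, $\mathbb EG^3<\infty$ gives $x^2F(x)\to0$, and $\mathbb P(G>x)\sim Kx^{-3}$ gives $H(F)=2K$. ∎

The exponent has a simple explanation. Holding the buffer near level $x$ costs order $x^{-2}$ per slot. Blockages that outlast the buffer earn $\mu F(x)$ per slot. The two balance when the tail of $G$ is cubic. With a heavier tail, the client can wait profitably at a high level, where interruptions are so rare that any fixed charge for them is outweighed.

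## VI. Solution of Primal MDP

Consider $N$ identical clients. Suppose there is a price $\lambda_E>0$ at which $c(\rho)=m$, so that smooth playback and permanent outage cost the same. Let $e^\circ>0$ be the mean energy of an action attaining $c(\rho)$. Let the budget per client be $\theta e^\circ$, with $0<\theta<1$. It is then insufficient to serve every client in this way.

At this price $D\ge c(\rho)/\rho=T$, so $\mu\ge0$. The inequality is strict unless $c$ is linear on $[0,\rho]$.

*Admission control* admits each client at the outset with probability $\theta-o(1)$. It serves the admitted clients as in Lemma 1, and sends nothing to the others.

**Theorem 3.** *In this setting, admission control is asymptotically optimal as $B\to\infty$ if and only if $\lambda_O\ge\lambda_c$, where $\lambda_c$ is evaluated at the above price.*

*Proof.* Represent a single client policy by its pair of QoE cost and energy. Refusing service gives $(m,0)$. For smooth service, mix the action attaining $c(\rho)$ with a vanishing weight of an action of delivery probability $\bar p$. By Lemma 1, this gives $(m-\lambda_Ee^\circ,e^\circ)$ in the limit. Both points lie on the line

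$$\text{QoE cost}+\lambda_E\cdot\text{energy}=m .$$

Admission control therefore attains the cost $m-\theta\lambda_Ee^\circ$ per client in the limit.

If $\lambda_O\ge\lambda_c$, then by Theorem 1, or by (3) if $\mu=0$, no policy lies below this line. Summing over clients and using the budget shows that admission control is asymptotically optimal.

If $\lambda_O<\lambda_c$, some policy with a fixed finite buffer lies strictly below the line. Give it a small positive probability. Divide the rest between smooth service and refusal so that the limiting energy is $\theta e^\circ$. The limiting cost is strictly smaller than $m-\theta\lambda_Ee^\circ$. ∎

The threshold does not depend on $\theta$. Suppose that $G\equiv1$ and that there is one quality, with zero penalty. If $e(p)$ is the least mean energy for delivery probability $p$, the threshold is

$$\lambda_c=\frac{e'_-(1/T)-e'(0)}{e(1/T)} .$$

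For example, let the observed power gain be exponential with mean one, as under Rayleigh fading. Let a packet be delivered when power times gain is at least one, and let the peak power be finite and large enough for (2). Then $e'(p)=1/\ln(1/p)$, so (S) holds, and

$$\lambda_c=\Big(\ln T\int_{\ln T}^\infty\frac{e^{-s}}{s}\,ds\Big)^{-1}\sim T\qquad(T\to\infty).$$

For long packets, then, admission control becomes optimal once an interruption is as costly as about one packet's duration of outage.

## VII. Fading Channels

First consider the Markov fading model of [1]. Every slot is usable, and the observed channel state $i$ follows a finite irreducible chain with transition matrix $\Pi$ and stationary law $\varpi$. State $i$ has a cost curve $c_i$ on $[0,\bar p_i]$, with $\bar p_i<1$. Put

$$c(p)=\min\Big\{\sum_i\varpi_ic_i(p_i):\sum_i\varpi_ip_i=p\Big\},$$

and assume (2) with $m=1$. Let $\phi_i=\max_p\{Dp-c_i(p)\}$ and $\bar\phi=\sum_i\varpi_i\phi_i$. Let $h$ solve $h-\Pi h=\phi-\bar\phi$, and let $\Delta=\max h-\min h$.

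**Lemma 5.** *If $\lambda_O>D+\Delta$, then $g_\infty=c(1/T)$ and $\nu_B\to0$.*

*Proof.* Convex duality gives $\bar\phi=D/T-c(1/T)$. A stretch of playback lasting $\tau$ slots contains $\tau/T-1$ deliveries. Since $c_i(p)\ge Dp-\phi_i$, optional stopping bounds its mean transmission cost below by

$$D(\mathbb E\tau/T-1)-\bar\phi\,\mathbb E\tau-\Delta=c(1/T)\,\mathbb E\tau-D-\Delta .$$

Each outage slot costs at least $1\ge c(1/T)$. Hence $g\ge c(1/T)+(\lambda_O-D-\Delta)\nu$. The proof of Lemma 1 applies equally to stationary ergodic increments, and gives $g_\infty\le c(1/T)$. ∎

Although a finite penalty always suffices here, the cubic law appears already with two states. Consider the Gilbert–Elliott channel that enters a blocked state with probability $r$ and leaves it with probability $1/L$. Thus $G=1$ with probability $1-r$. Otherwise $G=1+Y$, where $Y$ is geometric on $\{1,2,\dots\}$ with mean $L$.

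A subscript $0$ will denote values for the channel $G\equiv1$. In particular, $A_0=c''(1/T)(T-1)^2/(2T^2)$, and $\lambda_0$ is the critical penalty in part 3 of Theorem 1.

Let $\zeta\in(0,1)$ be the smallest positive root of $\zeta=1-\bar p+\bar p\zeta^T$, and let $\eta=1-\zeta^T$. This is the probability that a restarted client which always uses $\bar p$, with no blockages and no buffer limit, never stalls again. Let $j=2.4048\ldots$ be the first zero of the Bessel function $J_0$, and put

$$K_c=\frac{j^2A_0}{4\mu_0}.$$

**Theorem 4.** *Suppose that (2), $\mu_0>0$ and (S) hold for $G\equiv1$, with $c(1/T)<1$. Let $L\to\infty$ and $rL^3\to K\in(0,\infty)$. Then*

$$\frac{\lambda_c}{L}\to\eta\,\mu_0\Big(1-\frac{K_c}{K}\Big)^+ .$$

*If $K<K_c$, then moreover $\lambda_c\to\lambda_0$.*

*Proof.* Here $m=1+O(L^{-2})$, $\operatorname{Var}G=O(1/L)$, and $\mathbb EG^{7/3}$ is bounded. So $\mu,A,D$ converge to their values for $G\equiv1$. So does $\kappa$, which is a concave function of $m-c(\rho)>0$. By (5), it remains to study $\Gamma$.

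We use the classical solution for an exponential well,

$$\psi_\beta(s)=J_0\big(2\sqrt\beta\,e^{-s/2}\big),\qquad \psi_\beta''+\beta e^{-s}\psi_\beta=0 .$$

Write $w=z+T\xi-1$. The next state is $w$, or $w-Y$ if a blockage occurs.

**Upper bound.** Choose $0\le\ell<\mu_0$ and $\beta$ with $(\mu_0-\ell)K/A_0<\beta<j^2/4$. Fix $0<\zeta_1<\zeta$. The function $U(s)=a\sigma^2\log(\psi_\beta(s)/\psi_\beta(0))$ is increasing on $[0,\infty)$. Its first three derivatives are $O(e^{-s})$, because $\psi_\beta$ is an entire function of $e^{-s}$ and is bounded away from zero there. Define

$$W(z)=\mu+U\Big(\frac{z+1}{L}\Big)+\ell L\big(1-\zeta_1^{z+1}\big)\quad(z\ge-1),\qquad W(z)=\mu z^-\quad(z\le-1).$$

For $z\ge0$ we split

$$\mathcal L_pW(z)=\big[\mathbb EW(w)-W(z)-R(p)\big]+r\,\mathbb E\big[W(w-Y)-W(w)\big].$$

In the first bracket, apply Taylor's formula to $U$ and maximize over $v$, as in Lemma 3. The terms $U$ and $R$ together contribute at most $L^{-2}e^{-z/L}(-A_0\beta+o(1))$, uniformly in $z$. The term containing $\zeta_1$ contributes at most

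$$-\ell L\,\zeta_1^z\big(1-\bar p+\bar p\zeta_1^T-\zeta_1\big),$$

and the last factor is positive.

For the blockage term, note that $W$ is increasing on $[-1,\infty)$. Given $Y>w+1$, the mean of $W(w-Y)$ is $\mu(1+L)$. So this term is at most

$$rL\big[(\mu-\ell)e^{-z/L}+\ell\zeta_1^z\big].$$

By the choice of $\beta$, the three bounds have a nonpositive sum for large $L$. Therefore

$$\Gamma\le\mathbb EW(T-G)\le\mu+\ell L(1-\zeta_1^T)+o(1).$$

If $K<K_c$, take $\ell=0$. Since $\Gamma\ge\mu$, we get $\Gamma\to\mu_0$ and $\lambda_c\to\lambda_0$. Otherwise, let $\ell\downarrow\mu_0(1-K_c/K)$ and $\zeta_1\uparrow\zeta$ to obtain the stated upper bound.

**Lower bound.** Let $K>K_c$. Choose $\ell>0$, $\beta$ and $\delta\in(0,1)$ with

$$(1+4\delta)j^2/4<\beta<(\mu_0-\ell)K/A_0 .$$

The function $\psi=\psi_{j^2/4}$ vanishes at $0$, and integration by parts gives $\int_0^\infty\psi'^2=(j^2/4)\int_0^\infty e^{-s}\psi^2$. Cutting it off slowly at infinity and smoothing, we obtain $s_1>0$ and $\varphi_0\in C_c^\infty(s_1,\infty)$ with

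$$\beta\int e^{-s}\varphi_0^2>(1+4\delta)\int\varphi_0'^2 .$$

Let $\Lambda=-1/\log(1-1/L)$, so that $\Lambda\sim L$. Apply Lemma 4 with $f(x)=\beta\Lambda^{-2}e^{-x/\Lambda}$, $\varphi(x)=\varphi_0(x/\Lambda)$ and $M=s_1\Lambda$. The constant $n_0$ does not depend on $L$.

For $z\ge1$, let $\omega(z)=\mathbb P(z+X<0)$. Then $\omega(z)\ge re^{-(z+T)/\Lambda}$, and $\mathbb E(z+X)^-=L\omega(z)$ because $Y$ is geometric. For large $L$, it follows that $(\mu-\ell)L\omega(z)\ge Af(z)$. Hence (7) gives

$$V(z_0)\ge\ell L\,\mathbb P(z_S<0)+\frac{A\delta}{2}\,\Sigma,\qquad \Sigma=\mathbb E\sum_{k<S}z_k^{-2}. \tag{11}$$

Fix a large $n\ge n_0$. Let $\chi(x)=\min(1,n^2/x^2)$ for $x\ge0$, and $\chi(x)=0$ for $x<0$. We claim that

$$\mathbb E\chi(z+X)-\chi(z)\le C'L^{-2}z^{-2},\qquad z\ge n, \tag{12}$$

with $C'$ independent of $L$. Since $\mathbb E(T\xi-1)\ge v$, Taylor's formula gives

$$\mathbb E\chi(w)-\chi(z)\le n^2z^{-4}\big[-2zv+3\sigma^2+O(1/z)+O(1/L)\big].$$

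For $n\le z\le M$ we have $zv=2\sigma^2$, so this is negative. For $z>M$ it is at most $O(z^{-4})=O(L^{-2}z^{-2})$. For a blockage, splitting at $Y=w/2$ gives

$$\mathbb E\big[\chi(w-Y)\mid w\big]\le\chi(w/2)+L^{-1}(1-1/L)^{w/2-1}\sum_{x\ge0}\chi(x)=O(Lz^{-2}).$$

Multiplying by $r=O(L^{-3})$ proves (12).

Optional stopping now gives $\mathbb P(z_S\ge0)\le n^2/z_0^2+C'L^{-2}\Sigma$. For large $L$, the last term in (11) absorbs the resulting multiple of $\Sigma$. Thus

$$V(z_0)\ge\ell L\big(1-n^2/z_0^2\big),\qquad n\le z_0\le M .$$

Finally, fix $\epsilon\in(0,\eta)$. Starting from $T-G$, use $\bar p$ for a large fixed number of steps, at a cost bounded independently of $L$. With probability at least $\eta-\epsilon-o(1)$, no outage occurs and the level reached lies in $[n/\epsilon,M]$. Hence

$$\liminf\Gamma/L\ge(\eta-\epsilon)\,\ell\,(1-\epsilon^2).$$

Let $\epsilon\downarrow0$ and $\ell\uparrow\mu_0(1-K_c/K)$. ∎

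*Remark (finite menus).* With the finite menus of [1], the curve $c$ is piecewise linear. Theorems 1 and 3 and Lemma 5 apply unchanged. If $\rho$ lies inside a linear piece, small drifts are free. Replacing $R$ by $R+\epsilon(p-\rho)^2$ can only decrease $\Gamma$, and the lower bounds above then apply with $A$ arbitrarily small. So $\lambda_c=\infty$ whenever $H(F)>0$. Likewise, if $1/T$ lies inside a linear piece, the limit in Theorem 4 is $\eta\mu_0$ for every $K>0$. The matching upper bound uses the same $W$, with $U=0$ and $\ell=\mu$.

## VIII. Concluding Remarks

When outage slots are profitable, the weight on outage periods acts through a phase transition. On renewal channels, a larger buffer removes interruptions above the critical weight and fails to do so below it. For identical clients short of power, the same weight decides whether admission control is asymptotically optimal. For smooth costs with positive curvature, whether any finite weight suffices is governed by a cubic tail law for blockages.

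We have not decided the boundary case $\mu H(F)=A$ of Theorem 2, or the case in which $c$ has a kink at $\rho$ and the blockages are heavy-tailed. For general finite-state Markov fading, Lemma 5 gives a sufficient penalty, which need not be the smallest.
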